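# Resonance and Exact Counting in Simple Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A finite grammar can produce sentences of unbounded length, and the simplest such grammars beyond the regular ones ask a device to count. Simple recurrent networks (SRNs) trained on strings $a^nb^n$ appear to count over a limited range of $n$. Experiments cannot tell what a network must satisfy to be correct for every $n$, nor how small such a network can be.

Sakurai and Shinozawa gave a necessary condition for networks with two sigmoidal hidden units (Sakurai & Shinozawa, 2008, Theorem 9). They postulate that the relevant limit sets consist of finitely many hyperbolic fixed points and that the network acts as a counter on whole regions of states. They conclude that the limit of counting up lies on the stable manifold of a saddle of counting down. This condition does not relate the rate of counting up to the rate of counting down.

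This paper has two parts. In the first, we strengthen the condition to a necessary and sufficient one. We keep a postulate of finitely many hyperbolic fixed points, imposed on the states that the network actually visits. We allow any number of hidden units, unstable manifolds of any dimension and singular weight matrices, and we assume nothing about regions of states. Under this postulate, counting forces an exact *resonance*
$$|\mu\,\lambda_1^{\alpha_1}\cdots\lambda_l^{\alpha_l}|=1,\qquad \alpha_i\in\{0,1,2,\dots\},$$
between an unstable eigenvalue $\mu$ of counting down and the stable eigenvalues $\lambda_i$ of counting up (Theorem 10). Three conditions, on the stable manifold, the resonant terms and the output, characterize the networks that satisfy the postulate and count with a margin for all large $n$ (Theorem 11).

The second part needs no postulate. For every $k\ge2$, we prove that an SRN with **two** sigmoidal hidden units recognizes $\{a_1^na_2^n\cdots a_k^n\mid n>0\}$ (Theorem 16). It uses real weights and exact arithmetic, takes one step per character, and classifies every string over its alphabet with a uniform margin. One hidden unit never suffices.

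## 2. Linguistic productivity and counting

Write $L_k=\{a_1^n\cdots a_k^n\mid n>0\}$. The language $L_2$ is the standard example of self-embedding. The language $L_3$ is not context-free, and $L_{2m+1}$ is not generated by any multiple context-free grammar of dimension $m$ (Seki et al., 1991).

A recognizer for $L_k$ has two tasks. It must compare the lengths of the blocks, and for $k\ge3$ it must still know $n$ after each comparison. It must also remember forever that a character has come out of order. Prediction experiments on grammatical strings test only the first task. We study the first task for $k=2$ in Section 3, and both tasks for every $k$ in Section 4.

## 3. Recursion

In this section, we characterize counting with a margin under the fixed-point postulate. The method is to express the distance from the stable manifold in coordinates on which counting down acts almost linearly.

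### 3.1 Background

Rodriguez et al. (Rodriguez et al., 1999) analyzed trained SRNs (Elman, 1990) as dynamical systems. They found an attracting point for $a$ and a saddle for $b$, with approximately reciprocal rates of contraction and expansion. Related mechanisms were reported for more complicated languages, including $L_3$ (Bodén & Wiles, 2000; Rodriguez, 2001; Chalup & Blair, 2003). The idea of matching the rates comes from this experimental work. Our contribution is to prove in what form it is forced and when it suffices.

Exact constructions are known for piecewise linear units (Siegelmann & Sontag, 1995; Korsky & Berwick, 2019) and for networks that mix unit types (Šíma, 2020; Lan et al., 2022). A necessary and sufficient counting condition is known for a single linear cell (El-Naggar et al., 2023). Kilian and Siegelmann (Kilian & Siegelmann, 1996) proved that sigmoidal networks are universal, using a larger network and much more than one step per character. On the other hand, SRNs with bounded precision or with noise recognize only regular languages (Maass & Orponen, 1998; Merrill, 2019). We therefore compute with exact real numbers.

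### 3.2 Preliminaries

The closest result is that of (Sakurai & Shinozawa, 2008); see also (Iwata et al., 2007). Let $f_+$ and $f_-$ be the state maps for $a$ and $b$ of a two-unit SRN. Let $D_0$ be the closed half-plane that signals the count zero, and let $D_i=f_-^{-i}(D_0)$. Those authors postulate the following:

- The closures of the $D_i$ are disjoint, and $f_+(D_i)\subseteq D_{i+1}$.
- The sets $P_\omega$ and $Q_\omega$ of limit points of orbits from $D_0$, under $f_+$ and $f_-^{-1}$ respectively, are finite sets of hyperbolic fixed points.
- The points of $Q_\omega$ have one-dimensional stable and unstable manifolds.

Their Theorem 9 states that each point of $P_\omega$ lies on the $f_-$-stable manifold of a point of $Q_\omega$. They also design an example with reciprocal rates and examine it numerically.

The first item is too strong if it is read on the whole plane. For an invertible weight matrix, $f_+(s)=f_-(s+w)$ with a constant vector $w$. The item then gives $D_0+w\subseteq D_2$, although a half-plane meets all its translates. We will instead make assumptions only about the runs from one initial state.

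### 3.3 Symbols and terminology

An SRN with $d$ hidden units consists of an initial state $s_0\in(0,1)^d$, an affine output function $h$, and, for each character $a$, a map
$$f_a(s)=\sigma(Ws+b_a),\qquad \sigma(z)=1/(1+e^{-z}).$$
The function $\sigma$ acts on each coordinate. Using $\tanh z$ or $\tanh(z/2)$ instead amounts to an affine change of state, so all our results hold for these activations too.

Let $s(w)$ be the state after the string $w$. The SRN *recognizes $L$ with a margin* if, for some $\eta>0$, we have $h(s(w))\ge\eta$ for all $w\in L$ and $h(s(w))\le-\eta$ for all other strings.

Put $s_{n,m}=f_-^m(f_+^n(s_0))$. The SRN *counts with a margin* if, for some $\eta>0$ and all large $n$,
$$h(s_{n,n})\ge\eta,\qquad h(s_{n,m})\le-\eta\quad(0\le m<n).$$
Every recognizer of $L_2$ with a margin has this property.

A fixed point is *hyperbolic* if its Jacobian has no eigenvalue of modulus one. Eigenvalues of smaller modulus are *stable* and the others are *unstable*. The corresponding subspaces are $E^s$ and $E^u$. The letter $C$ without a subscript denotes a constant that may change from line to line.

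**Theorem 1 (Stable Manifold Theorem; see (Ruelle, 1989)).** *Let $q$ be a hyperbolic fixed point of a real analytic map $f$, not necessarily invertible. There are analytic local manifolds $W^s$ and $W^u$ through $q$, tangent to $E^s$ and $E^u$. In a small adapted box about $q$, they consist of the points that have, respectively, a forward orbit and an infinite backward orbit in the box. The map $f$ contracts $W^s$ and has an analytic contracting inverse on $W^u$. In an analytic family of maps, both manifolds vary continuously in the $C^1$ topology.*

An *exponential polynomial* is a finite sum $\sum_i c_i(n)\zeta_i^n$ with distinct nonzero *bases* $\zeta_i$ and nonzero vector polynomials $c_i$. Suppose that all $|\zeta_i|\ge1$. Then the sum is bounded only if all $|\zeta_i|=1$ and all $c_i$ are constant, and it tends to zero only if it is empty. To see this, divide by the largest growth factor $n^j|\zeta_i|^n$ that occurs. The averages over $n$ of the squared norm of the quotient have a positive limit.

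### 3.4 Necessary and sufficient condition

**Definition 2.** $P$ is the set of limit points of $s_{n,0}$ as $n\to\infty$. $Q$ is the set of limit points of $s_{n,m}$ as both $m\to\infty$ and $n-m\to\infty$.

**Postulate 3.** The sets $P$ and $Q$ are finite. Their points are hyperbolic fixed points of $f_+$ and of $f_-$, respectively.

**Lemma 4.** *Under Postulate 3, $P=\{p\}$ and $Q=\{q\}$ are single points, $f_+^n(s_0)\to p$, and $f_-^m(p)\to q$.*

*Proof.* Take disjoint closed balls about the points of $Q$, so small that the image of each under $f_-$ misses the others. By compactness there is $L$ such that $s_{n,m}$ lies in their union whenever $L\le m\le n-L$. For a given $n$, these states therefore lie in a single ball.

The same argument for $f_+$ shows that $s_{n,0}$ converges to a point $p$. Since $s_{n,L}\to f_-^L(p)$, the ball is the same for all large $n$, so $Q=\{q\}$. Finally, $s_{n,m}\to f_-^m(p)$ for each $m$. Hence every limit point of $f_-^m(p)$ lies in $Q$. □

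From here through Lemma 9, we assume only that $f_+^n(s_0)\to p$ and $f_-^m(p)\to q$, that both fixed points are hyperbolic, and that $q$ has an unstable eigenvalue. We write $\lambda^\alpha$ for a nonempty product of stable eigenvalues of $Df_+(p)$, with repetitions allowed.

**Lemma 5.** *Let $\varphi$ be analytic near $p$ with $\varphi(p)=0$, and let $\rho>0$. Up to an error $O(\rho^n)$, the sequence $\varphi(s_{n,0})$ is an exponential polynomial with bases of the form $\lambda^\alpha$.*

*Proof.* After a shift of the index, the orbit lies in the local stable manifold of $p$, at distance $O(\theta^n)$ from $p$ for some $\theta<1$. Choose $J\ge2$ with $\theta^J<\rho$. Let $w_n$ list the monomials of degrees $1,\dots,J-1$ in the coordinates of $s_{n,0}$ on that manifold, centered at $p$. Then
$$w_{n+1}=Aw_n+\epsilon_n,\qquad \epsilon_n=O(\theta^{Jn}),$$
where $A$ is block triangular with eigenvalues $\lambda^\alpha$.

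The component of $w_n$ belonging to eigenvalues of modulus less than $\rho$ is $O(\rho^n)$. The remaining component satisfies
$$w_n=A^n\Big(w_0+\sum_{i\ge0}A^{-i-1}\epsilon_i\Big)-\sum_{i\ge n}A^{n-i-1}\epsilon_i,$$
and the last sum is $O(\theta^{Jn})$. By Taylor's formula, $\varphi(s_{n,0})$ is a linear function of $w_n$ up to $O(\theta^{Jn})$. □

Near $q$, choose analytic coordinates $(y,u)\in E^s\times E^u$ in which $W^s=\{u=0\}$ and $W^u=\{y=0\}$. In adapted norms, $f_-$ contracts $|y|$ by a fixed factor and multiplies $|u|$ by at most a constant. Choose $J\ge2$ such that $\min|\mu|^J>\max|\mu|$, where $\mu$ runs over the unstable eigenvalues at $q$.

The next lemma avoids linearizing $f_-$, which may be impossible analytically. It uses the compactness of composition operators on holomorphic functions, an idea familiar from (Ruelle, 1976).

**Lemma 6.** *There are a real analytic vector function $\psi$ and a real matrix $M$, whose eigenvalues are unstable eigenvalues at $q$, such that on a complex neighborhood of $q$*
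$$C^{-1}|u|\le|\psi|\le C|u|,\qquad \psi\circ f_-=M\psi+O(|u|^J). \tag{1}$$
*If $\dim E^u=1$, we may take $J=2$, $\psi$ scalar and $M=\mu$.*

*Proof.* Let $f_s$ be the restriction of $f_-$ to $W^s$. It maps a small complex ball $B$ into a smaller ball. Consider the Banach space of functions $\sum_{1\le|\beta|<J}c_\beta(y)u^\beta$ with $c_\beta$ bounded and holomorphic on $B$. Let $\mathcal U$ be composition with $f_-$, followed by deletion of the terms of degree at least $J$ in $u$. Each resulting coefficient is a finite sum of terms $(\partial^\gamma c_\beta)\circ f_s$ multiplied by fixed bounded functions. By Cauchy's estimates and Montel's theorem, $\mathcal U$ is compact.

The spectral projection of $\mathcal U$ for the unstable eigenvalues at $q$ therefore has finite rank. Its range is invariant under complex conjugation. Let the components of $\psi$ be a real basis of this range, and let $M$ represent $\mathcal U$ on it. This gives the second relation in (1).

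The map $\varphi\mapsto D\varphi(q)|_{E^u}$ is onto the dual of $E^u$. It intertwines $\mathcal U$ with the transpose of $Df_-(q)|_{E^u}$, and hence intertwines their spectral projections. It is therefore still onto when restricted to our range. Thus $D\psi(q)$ is injective on $E^u$. Since $\psi(y,0)=0$, the first relation follows.

If $\dim E^u=1$, the $u$-coordinate of $f_-(y,u)$ is $m(y)u+O(u^2)$ with $m(0)=\mu$. In this case take $\psi=u\prod_{i\ge0}\big(m(f_s^i(y))/\mu\big)$. □

Choose a norm and a number $\theta$ with $\|M^{-1}\|<\theta<1$ and $\nu:=\|M\|\theta^J<1$. Let $V$ be a sufficiently small closed box about $q$.

**Lemma 7.** *For an $f_-$-orbit segment $w_0,\dots,w_t$ in $V$, or in the corresponding complex box, and for $0\le l\le t$,*
$$|M^l\psi(w_{t-l})-M^t\psi(w_0)|\le C\nu^l|\psi(w_t)|^J, \tag{2}$$
$$\tfrac12|\psi(w_t)|\le|M^t\psi(w_0)|\le2|\psi(w_t)|. \tag{3}$$

*Proof.* By (1), $|\psi(w_i)|\le\theta|\psi(w_{i+1})|$. Telescoping bounds the left side of (2) by $C\sum_{i>l}\|M\|^{i-1}\theta^{Ji}|\psi(w_t)|^J$. The case $l=0$ gives (3) when $V$ is small. □

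For $w\in W^u\cap V$ with backward orbit $w_{-l}$ in $W^u$, put $\Psi(w)=\lim_l M^l\psi(w_{-l})$. By (2), the limit is uniform on the complex box and $\Psi=\psi+O(|u|^J)$. Thus $\Psi$ is analytic, and it is injective after $V$ is shrunk. Also $\Psi(w_{-1})=M^{-1}\Psi(w)$. Hence
$$\Theta(M^l\Psi(w))=f_-^l(w)\qquad(l\ge0)$$
consistently defines a parametrization $\Theta$ of the global unstable manifold. It satisfies $\Theta(0)=q$ and $\Theta(M\xi)=f_-(\Theta(\xi))$.

**Definition 8.** Fix $T$ such that $f_-^m(p)$ is interior to $V$ for all $m\ge T$. For large $n$, put $Y_n=M^{n-T}\psi(s_{n,T})$. Lemma 5, with $\varphi=\psi\circ f_-^T$ and $\rho<1/\|M\|$, gives
$$Y_n=\Phi(n)+o(1),$$
where $\Phi$ is a unique exponential polynomial with bases of modulus at least one. Each base has the form $\mu\lambda^\alpha$. We call $\Phi$ the *principal part*, and write $\Omega$ for the closure of $\{\Phi(n)\mid n\ge0\}$.

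If $\Phi$ is bounded, then $\Phi(n)=\sum_i c_i\zeta_i^n$ with $|\zeta_i|=1$. The vectors $(\zeta_i^n)_i$ are dense in a closed subgroup $G$ of a torus, and so is every tail of this sequence. Consequently $\Omega$ is a continuous image of $G$, and it is exactly the set of limit points of $Y_n$.

**Lemma 9.** *Suppose that $\Phi$ is bounded. Then $Q=\{q\}$. If $Y_n\to\xi$ along a subsequence, then $\xi$ is in the domain of $\Theta$, and $s_{n,n+l}\to\Theta(M^l\xi)$ along that subsequence for every integer $l$.*

*Proof.* For large $n$ we have $s_{n,T}\in V$. If $s_{n,T},\dots,s_{n,m}$ lie in $V$ and $m\le n$, then (3) gives
$$|\psi(s_{n,m})|\le2|M^{m-n}Y_n|\le C\theta^{n-m}.$$
For a sufficiently large constant $L$, the next state is therefore in $V$ whenever $m<n-L$. By induction, $s_{n,m}\in V$ for $T\le m\le n-L$. The $y$-coordinate decays geometrically in $m$ and the $u$-coordinate is $O(\theta^{n-m})$. Hence $Q=\{q\}$.

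Let $w$ be a limit point of $s_{n,n-L}$ along the given subsequence. By a diagonal argument, we may assume that $s_{n,n-L-l}\to w_{-l}\in V$ for every $l\ge0$. These points form a backward orbit, so they lie in $W^u$. By (2),
$$|M^l\psi(w_{-l})-M^{-L}\xi|\le C\nu^l,$$
and thus $\Psi(w)=M^{-L}\xi$. This determines $w$ and all $w_{-l}$ uniquely, and the claim follows. □

**Theorem 10.** *Consider an SRN with any number of hidden units that satisfies Postulate 3. Suppose that a closed set $D$, disjoint from $Q$, contains $s_{n,n}$ for all large $n$. Then:*

1. *$f_+^n(s_0)$ converges to a hyperbolic fixed point $p$ of $f_+$, and $f_-^m(p)$ converges to a hyperbolic fixed point $q$ of $f_-$ that has an unstable eigenvalue.*
2. *The principal part has constant coefficients and bases of modulus one, and $0\notin\Omega$.*

*In particular, $|\mu\lambda^\alpha|=1$ for an unstable eigenvalue $\mu$ at $q$ and a product $\lambda^\alpha$ of stable eigenvalues at $p$. If the unstable manifold of $q$ is a curve, some such $\mu\lambda^\alpha$ is a root of unity.*

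*Proof.* Lemma 4 gives $p$ and $q$. If $q$ had no unstable eigenvalue, a neighborhood of $p$ would converge uniformly to $q$ under $f_-$. Then $s_{n,n}\to q$, contrary to $q\notin D$. This proves item 1.

Since $Q=\{q\}$, there is $L\ge T$ such that $s_{n,m}\in V$ for $L\le m\le n-L$. For large $n$, continuity gives the same for $T\le m\le L$. By (3), $|M^{-L}Y_n|\le2|\psi(s_{n,n-L})|$, so $\Phi$ is bounded. If $0\in\Omega$, Lemma 9 would give $s_{n,n}\to q$ along a subsequence, which is again impossible. This proves item 2. In particular $\Phi$ has at least one base.

If $\dim E^u=1$, take $\psi$ scalar. Then $\Phi$ extends to a real linear combination of the coordinate characters of $G$, with no zero on $G$. The identity component of $G$ has finite index. If no base were a root of unity, each of these characters would be nontrivial on that component, and the combination would have mean zero there. By connectedness it would have a zero, a contradiction. □

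Item 1 is the stable manifold condition of Sakurai and Shinozawa. Their assumptions on the $D_i$ imply our assumption on $D$: take $s_0\in D_0$ and $D=D_0$, which contains no fixed point of $f_-$ because $D_0\cap D_1=\emptyset$.

**Theorem 11.** *An SRN with any number of hidden units satisfies Postulate 3 and counts with a margin if and only if it satisfies items 1 and 2 of Theorem 10 and*

3. *$h>0$ on $\Theta(\Omega)$, and $h<0$ on $\{q\}\cup\{f_-^m(p)\mid m\ge0\}\cup\bigcup_{l\ge1}\Theta(M^{-l}\Omega)$.*

*Any choice of $\psi$, $V$ and $T$ as above may be used.*

*Proof.* If the SRN satisfies the postulate and counts with a margin, then $h<0$ on $Q$. Theorem 10 with $D=\{h\ge0\}$ gives items 1 and 2. Conversely, these two items imply Postulate 3 by Lemma 9. It remains to show that, given items 1 and 2, counting with a margin is equivalent to item 3.

By Lemma 9, the limit points of $s_{n,n}$ form the set $\Theta(\Omega)$. Any sequence of pairs $m<n$ with $n\to\infty$ has a subsequence on which $m$ is constant, or $n-m$ is constant, or both tend to infinity. The limit points of the corresponding $s_{n,m}$ therefore form exactly the second set in item 3. Both sets of limit points are compact. Strict signs of $h$ on them are thus equivalent to a uniform margin for all large $n$. □

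### 3.5 Discussion on the condition

For two hidden units and a saddle, Theorem 10 says that some $\mu\lambda_1^i\lambda_2^j$ is a root of unity. In the example of (Sakurai & Shinozawa, 2008) the relation is $\frac53\cdot0.6=1$, which those authors adopted to simplify the design. Under Postulate 3, a relation of this kind cannot be avoided.

Our set $Q$ is not their set $Q_\omega$, and we do not claim that finiteness of one implies finiteness of the other. Postulate 3 excludes countdowns that linger at several saddles in succession, as well as cycles and nonhyperbolic or chaotic behavior. The next section shows that the postulate and all three conditions can be met.

## 4. Recognizers with two hidden units

In this section, we construct a two-unit recognizer for every $L_k$. After $a_1^n$, the state has an expansion in powers of $\lambda^n$. Each later block cancels one factor $\lambda^n$ by resonance, and the next term of the expansion then carries the count. Rodriguez observed that trained networks can store counts in small displacements (Rodriguez, 2001). Here the displacements are supplied by the curvature of the sigmoid.

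### 4.1 Network architecture

Let the state be $(x,y)$. Take $g>1$ and a small $\delta>0$, and put
$$\omega=\tfrac12\log g,\qquad v=(x+y-1)/\delta,\qquad r=x-y.$$
The open unit square is $|r|+\delta|v|<1$. The character $a_j$ acts by
$$x'=\sigma(v+\omega r+\alpha_j),\qquad y'=\sigma(v-\omega r+\beta_j).$$
The weight matrix has diagonal entries $1/\delta+\omega$ and off-diagonal entries $1/\delta-\omega$. This symmetric form is also that of the example in (Sakurai & Shinozawa, 2008).

We specify the biases through numbers $A_j,B_j>0$:
$$(e^{\alpha_1},e^{-\beta_1})=\delta\sqrt g\,(A_1,B_1),\qquad (e^{\beta_j},e^{-\alpha_j})=\delta\sqrt g\,(A_j,B_j)\quad(j\ge2).$$
Let $\epsilon_1=-1$, let $\epsilon_j=1$ for $j\ge2$, and put $\gamma_j(r)=g^{(1-\epsilon_jr)/2}$. Note that $1\le\gamma_j\le g$ for $|r|\le1$. Define
$$U^+=\frac{\gamma_jA_je^{v}}{1+\delta\gamma_jA_je^{v}},\qquad U^-=\frac{\gamma_jB_je^{-v}}{1+\delta\gamma_jB_je^{-v}}.$$
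Then $(x',1-y')=\delta(U^+,U^-)$ for $j=1$, and $(y',1-x')=\delta(U^+,U^-)$ for $j\ge2$. In the coordinates $(v,r)$, the state map is therefore
$$F_j(v,r)=\big(U^+-U^-,\ \epsilon_j(1-\delta U^+-\delta U^-)\big). \tag{4}$$
The initial state is $(v_0,\,-1+\delta(|v_0|+1))$, which lies in the square for small $\delta$.

Write $(v,r)\preceq(\tilde v,\tilde r)$ if $\tilde v-v\ge\omega|\tilde r-r|$. This means that both arguments of $\sigma$ increase. Then $x'$ and $y'$ increase, so **every $F_j$ preserves $\preceq$** when $\delta\omega\le1$.

We parametrize $A=\frac12(m+z)e^{-z}$ and $B=\frac12(m-z)e^{z}$, with $|z|<m$. Thus
$$\Gamma_{z,m}(v):=Ae^v-Be^{-v}=z\cosh(v-z)+m\sinh(v-z)$$
is increasing and has the fixed point $z$ with derivative $m$.

### 4.2 The limit network

Formula (4) extends analytically to $\delta=0$, where
$$F_j(v,r)=(\gamma_j(r)\Gamma_j(v),\ \epsilon_j).$$
We take $\Gamma_1=\Gamma_{z_1,\lambda}$ and $\Gamma_j=\Gamma_{z_j,\mu}$ for $j\ge2$, with $\mu=1/\lambda$. On a run, the factor $\gamma_j$ equals $g$ at a switch between $a_1$ and the other characters, and equals $1$ otherwise. Call a string *legal* if it is a prefix of a string in $L_k$.

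**Lemma 12.** *For every $k\ge2$ there are $0<\lambda<\frac12$, $g>1$, admissible $z_1,\dots,z_k$, numbers $v_0,v_*$, and constants $R>0$ and $0<C_1<C_2$, such that the following hold at $\delta=0$.*

1. *The states of legal strings are bounded, and $z_1,z_2>0$. We have $s(a_1^n)\to(z_1,-1)$, and $z_2$ is a simple root of $g\Gamma_{z,\mu}(z_1)=z$. For $3\le j\le k$, $s(a_1^n\cdots a_{j-1}^n)\to(z_j,1)$.*
2. *$\Gamma_j(-R)<-R$ for all $j$, and $g\Gamma_1(z_2)>z_1$. For $j\ge3$, both $\Gamma_j(z_1)$ and $\Gamma_j(z_2)$ exceed $z_1+2\omega$.*
3. *The states $s(wa_j)$, with $w$ legal and $wa_j$ illegal, lie in a compact subset of $\{v<-R\}\cup\{v-z_1>\omega|r+1|\}$.*
4. *Put $Z(v,r)=\gamma_k(r)\cosh(v-v_*)$. Then $Z(s(w))\le C_1$ if $wa_k\in L_k$, and $Z(s(w))\ge C_2$ for all other legal $w$. Also $\cosh(v-v_*)\ge C_2$ if $v\ge0$ or $v\le-R$. Finally, $A_jB_j\ge C_2^2A_kB_k$ for $2\le j<k$.*

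*Proof.* We let $\lambda\to0$ and fix a sufficiently small value at the end. All estimates are uniform over the strings concerned. Put $\ell=\log\mu$, $R=3\ell$ and $z_1=c\lambda$, where $c\in(\frac12,1)$ is chosen below. Then
$$\Gamma_1(z_1+v)=z_1+\lambda K(v),\qquad K(v)=\sinh v+c(\cosh v-1),$$
$$\Gamma_j(z_j+v)=z_j+\mu K_j(v),\qquad K_j(v)=\sinh v+\lambda z_j(\cosh v-1)\quad(j\ge2).$$
The equation for $z_2$ is
$$\sinh(z_1-z)+\lambda z\,(\cosh(z_1-z)-1/g)=0.$$
Its left side is $O(\lambda^2)$ at $z=z_1$ and has derivative $-1+O(\lambda)$ for $z=O(\lambda)$, uniformly in $g\ge1$. So it has a simple root $z_2=z_1+O(\lambda^2)>0$.

*Case $k=2$.* Write $a,b$ for the characters. Take $c=1-2\lambda$ and $g=2\ell+1$. Then
$$K(v)=(1-\lambda)(e^v-1)-\lambda(e^{-v}-1),\qquad B_1=\lambda^2e^{z_1}.$$
Define $v_0$ by $\Gamma_1(v_0)=z_1-\ell/2$. The $v$-coordinates of the states are as follows.

| String | $v$ |
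|---|---|
| empty | $-2\ell-\log(\ell/2)+o(1)$ |
| $a$ | $z_1-\ell/2$ |
| $a^n$, $n\ge2$ | $z_1-\lambda^{n-1}(1+O(\lambda))$ |
| $a^nb^m$, $1\le m<n$ | $z_2-g\lambda^{n-1-m}(1+O(g\lambda))$ |
| $b$, and $a^nb^n$ for $n\ge1$ | at most $-\mu$ |

The third row follows from $K(-\ell/2)=-1+O(\lambda)$ and $K(v)=v(1+O(v))$. For the fourth, the first $b$ sends $z_1$ to $z_2$ and multiplies the displacement by $g\mu(1+O(\lambda))$. Each further $b$ multiplies a displacement $t=O(g\lambda)$ by $\mu(1+O(t))$, and these errors sum geometrically. The last row follows by substitution. This gives item 1.

Since $B_j\ge\lambda^2$ and $A_j=O(\mu)$,
$$\Gamma_j(-R)=A_j\mu^{-3}-B_j\mu^3\le o(1)-\mu<-R. \tag{5}$$
Also $g\Gamma_1(z_2)=g(z_1+O(\lambda^3))>z_1$, which proves item 2.

For item 3, the string $b$ and the extensions of $a^nb^n$ are covered by the table and (5). After $a^nb^ma$ with $1\le m\le n-2$, we have $v=g\lambda(1+o(1))>2z_1$ and $r=-1$. After $a^nb^{n-1}a$ with $n\ge2$, we have
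$$v=g\Gamma_1(-g+o(1))=-(e+o(1))g<-R-1.$$

For item 4, take $v_*=-\ell-\frac32$, $C_1=\cosh\ell$ and $C_2=\cosh(\ell+1)$. After $a$, we have $Z=g\cosh(\ell/2+O(1))\le C_1$. After $a^nb^{n-1}$ with $n\ge2$, we have $Z=\cosh(\ell-\frac12+o(1))\le C_1$. In all remaining cases, $v\ge-\frac12$ or $v\le-2\ell-3$, so $|v-v_*|\ge\ell+1$.

*Case $k\ge3$.* Expand
$$\operatorname{arsinh}\big(g\sinh K^{-1}(-t)\big)=-\sum_{i\ge1}b_it^i,\qquad b_1=g.$$
For $c=g=1$ this function is $\log(1-t)$. We can therefore fix $c<1<g$ with $b_1,\dots,b_{k-1}>0$. For a small $\tau>0$, put
$$\bar z_1=K^{-1}(-\tau),\qquad \bar z_j=-\sum_{i=1}^{j-2}b_i\tau^i\quad(2\le j\le k+1).$$
Then $0=\bar z_2>\bar z_3>\dots>\bar z_{k+1}$. Moreover $\bar z_1=-\tau+O(\tau^2)$, while $\bar z_j=-g\tau+O(\tau^2)$ for $j\ge3$. Fix $\tau$ so small that all the $\bar z_j$ are distinct, the local functions below are defined, and
$$g(c+K(\bar z_j))>c\quad\text{for all }j. \tag{6}$$
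The numbers $c,g,\tau$ do not depend on $\lambda$.

We use Koenigs' linearization (Milnor, 2006) in the following form. Let $\phi_\lambda(v)=v+O(v^2)$ be holomorphic and uniformly bounded on a fixed disc. For small $\lambda$, the $n$-th iterate of $\lambda\phi_\lambda$ is $O((2\lambda)^n)$, and the following step multiplies it by $\lambda(1+O((2\lambda)^n))$. Hence the iterates divided by $\lambda^n$ converge to a function $\phi_\lambda+O(\lambda)$. This function transforms $\lambda\phi_\lambda$ into multiplication by $\lambda$.

Apply this to $\lambda K(v)$ and, for bounded $z_j$, to $K_j^{-1}(\lambda v)$. Inverting the limits gives holomorphic functions $\Theta_j$ with $\Theta_j(0)=0$ and
$$\Gamma_1(z_1+\Theta_1(\xi))=z_1+\Theta_1(\lambda\xi),\qquad \Gamma_j(z_j+\Theta_j(\lambda\xi))=z_j+\Theta_j(\xi)\quad(j\ge2).$$
Here $\Theta_1\to K^{-1}$ on a fixed disc. For $j\ge2$, $\Theta_j(\xi)=\xi(1+o(1))$ uniformly on every fixed disc.

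To absorb the factor $g$, write $g\Gamma_2=\Gamma_2\circ S$ near zero, where
$$S(v)=z_2+K_2^{-1}\big(gK_2(v-z_2)+\lambda(g-1)z_2\big).$$
Then $S(z_1)=z_2$ and $S(v)\to\operatorname{arsinh}(g\sinh v)$. Put $v_0=z_1+\Theta_1(-\tau)$ and $G_1(t)=S(z_1+\Theta_1(-\tau t))$. For $j=2,\dots,k$ and $|t|\le1$, define successively
$$z_j=G_{j-1}(0),\qquad H_j(t)=\frac{\Theta_j^{-1}(G_{j-1}(t)-z_j)}{t},\qquad G_j=z_j+\Theta_j\circ H_j.$$
This agrees with the earlier definition of $z_2$. By induction and the maximum principle,
$$z_j\to\bar z_j,\qquad H_j(t)\to-\sum_{i\ge j-1}b_i\tau^it^{\,i-j+1}$$
uniformly for $|t|\le1$. In particular, $H_j(\lambda^n)\to\bar z_{j+1}-\bar z_j$ uniformly in $n\ge1$.

The state after $a_1^n$ is $(z_1+\Theta_1(-\tau\lambda^n),-1)$. By the functional equations, the state after $a_1^n\cdots a_{j-1}^na_j^m$ is
$$\big(z_j+\Theta_j(\lambda^{n-m}H_j(\lambda^n)),\ 1\big). \tag{7}$$
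This holds for $j\ge2$ and $1\le m\le n$, and also for $m=0$ if $j\ge3$. Item 1 follows. Moreover, the state of a legal string $w$ has $v=\bar z_i+o(1)$, where

- $i=1$ if $w$ is empty;
- $i=j$ if $wa_j$ is legal for some $j\ge2$;
- $i=k+1$ if $w\in L_k$.

The first two inequalities of item 2 hold as before. For $j\ge3$, the values $\Gamma_j(z_1)$ and $\Gamma_j(z_2)$ tend to $+\infty$, because $\bar z_j<0$.

An illegal $a_j$ with $j\ge2$ is read at a distance from $z_j$ that is bounded below. The new $|v|$ is thus at least a positive constant times $\mu$. An illegal $a_1$ is read at $r=1$. It gives $r=-1$ and $v=\lambda g(c+K(\bar z_i)+o(1))$, which exceeds $z_1$ by a positive constant times $\lambda$, by (6). This proves item 3.

Finally, put $\Delta=\bar z_{k+1}-\bar z_k$ and $v_*=z_k+\lambda\Delta$. If $wa_k\in L_k$, then (7) with $m=n-1$ gives $Z=1+o(\lambda^2)$. If $wa_k$ is legal but not in $L_k$, then $v=z_k+O(\lambda^2)$, so $Z=1+\frac12\lambda^2\Delta^2+o(\lambda^2)$. For the other legal strings, and for $v\ge0$ or $v\le-R$, the distance $|v-v_*|$ is bounded below. For $2\le j<k$,
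$$\frac{A_jB_j}{A_kB_k}=\frac{\mu^2-z_j^2}{\mu^2-z_k^2}=1+\lambda^2(\bar z_k^2-\bar z_j^2)+o(\lambda^2).$$
So item 4 holds with $C_1=1+\eta\lambda^2$ and $C_2=1+2\eta\lambda^2$ for a small constant $\eta>0$. □

### 4.3 Return to finite weights

From now on the data of Lemma 12 are fixed, and only $\delta$ tends to zero. Continuity alone does not control strings of unbounded length. We use the two biases of each character to restore the resonance and the stable manifold condition exactly.

At $\delta=0$, the map (4) with parameters $(z,m)$ has the fixed point $(z,\epsilon_j)$, with eigenvalues $m$ and $0$. By the implicit function theorem, the fixed point and its eigenvalues continue analytically. By the same theorem, we can choose $m=m(\delta,z)$ analytically so that the larger eigenvalue is exactly $\lambda$ for $j=1$ and exactly $\mu$ for $j\ge2$. Call the resulting map $F_{j,\delta,z}$. Its other eigenvalue is $O(\delta)$.

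**Definition 13.** A family of states $s_n(\delta)$, for $n\ge1$ and small $\delta\ge0$, is *regular of order $N\ge1$* if each $s_n$ is continuous at $\delta=0$ and
$$s_n(\delta)=\chi_\delta(\lambda^n)+O(\lambda^{Nn})$$
uniformly in $\delta$. Here $\chi_\delta$ is a real vector polynomial of degree less than $N$ whose coefficients are continuous at $\delta=0$.

For such a family, $s_n(\delta)\to s_n(0)$ uniformly in $n$.

**Lemma 14.** *With $F=F_{1,\delta,z_1}$, the states after $a_1^n$ are regular of every order $N\ge2$. They converge, as $n\to\infty$, to the fixed point $p$ of $F$ near $(z_1,-1)$.*

*Proof.* For small $\delta$, none of $\lambda^2,\dots,\lambda^{N-1}$ is an eigenvalue at $p$. We can therefore solve
$$F(\Theta(\xi))=\Theta(\lambda\xi)+O(\xi^N),\qquad \Theta(0)=p,$$
degree by degree, for a polynomial curve $\Theta$ whose first component has derivative $1$ at zero. Its coefficients are analytic in $\delta$. At $\delta=0$, its second component is identically $-1$.

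In the coordinates $(\xi,\rho)\mapsto\Theta(\xi)+(0,\rho)$, the map is
$$\xi'=\lambda\xi+O(|\rho|+|\xi|^N),\qquad \rho'=O(\delta|\rho|+|\xi|^N).$$
By Lemma 12, the orbit enters a given small neighborhood of $p$ at a time independent of small $\delta$. In the norm given by an eigenbasis, $|F(s)-p|\le(\lambda+C|s-p|)|s-p|$, so its distance from $p$ is $O(\lambda^n)$. Once $C\delta\le\lambda^{N+1}$, it follows that $\rho_n=O(\lambda^{Nn})$. Hence
$$\lambda^{-n-1}\xi_{n+1}-\lambda^{-n}\xi_n=O(\lambda^{(N-1)n}).$$
Thus $\lambda^{-n}\xi_n$ converges uniformly to a number $c_\delta$, which is continuous at $\delta=0$. The state is $\Theta(c_\delta\lambda^n)+O(\lambda^{Nn})$. □

**Lemma 15.** *Let $j\ge2$, and let $s_n(\delta)$ be regular of order $N\ge2$. Suppose that $z_j$ is a simple root of the equation $F_{j,0,z}(\chi_0(0))=(z,1)$. Then there is a choice $z(\delta)\to z(0)=z_j$ such that, with $F=F_{j,\delta,z(\delta)}$:*

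1. *$F^n(s_n(\delta))$ is regular of order $N-1$.*
2. *As $\delta\to0$, $F^m(s_n(\delta))$ converges to its value at $\delta=0$, uniformly in $0\le m\le n$.*

*Proof.* We first parametrize the unstable curve by Poincaré's method (see (Cabré et al., 2003)). Let $q$ be the fixed point of $F=F_{j,\delta,z}$, and let $\mathbf e$ be its eigenvector for $\mu$ with first component $1$. Near $q$, in an adapted norm, $F$ has Lipschitz constant less than $\mu^2$. Hence $\Theta\mapsto F(\Theta(\lambda\,\cdot))$ is a contraction on holomorphic curves $q+\xi\mathbf e+O(\xi^2)$ over a small disc, for the distance $\sup|\Theta-\tilde\Theta|/|\xi|^2$. Its fixed curve is analytic in $(\xi,\delta,z)$ and satisfies $F(\Theta(\xi))=\Theta(\mu\xi)$. At $\delta=0$, its second component is identically $1$.

In the coordinates $\Theta(\xi)+(0,\rho)$, on a fixed complex bidisc, the map is therefore
$$\xi'=\mu\xi+\rho X(\xi,\rho),\qquad \rho'=\delta\rho Y(\xi,\rho). \tag{8}$$
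The holomorphic functions $X,Y$ and their first derivatives are uniformly bounded. Take $\delta$ so small that $|\delta Y|\le\beta:=\lambda^{N+1}$. Then $\rho_m=O(\beta^m)$ along any orbit in the bidisc.

Next we choose $z$. The local stable manifold is a uniformly Lipschitz graph $\xi=w_{\delta,z}(\rho)$ through the origin. Let $(\xi_0,\rho_0)$ be the coordinates of $F(\chi_\delta(0))$. The function $z\mapsto\xi_0-w_{\delta,z}(\rho_0)$ is continuous. As $\delta\to0$, it converges uniformly to a function that changes sign at $z_j$. It therefore has a zero $z(\delta)\to z_j$. For this choice, the orbit of $F(\chi_\delta(0))$ stays in the half-size bidisc and converges to $q$.

Now compare two orbits in the bidisc, using the norm $|\xi|+\Lambda|\rho|$ with $\Lambda>\sup|X|$. Since $\mu>2$, formula (8) shows that step $m$ multiplies their distance by at most $\mu+C\beta^m$. The product of the first $m$ such factors is $O(\mu^m)$. By induction there is $c_0>0$ such that all points within $c_0\lambda^m$ of $F(\chi_\delta(0))$ stay in the bidisc for $m$ steps. On that ball, $F^m$ has Lipschitz constant $O(\mu^m)$.

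Let $\psi_m(t)$ be $\lambda^m$ times the $\xi$-coordinate of $F^{m+1}(\chi_\delta(t))$. It is holomorphic for $|t|\le c_1\lambda^m$, with a constant $c_1>0$. Put $d_0=\psi_0$ and $d_m=\psi_m-\psi_{m-1}$. By (8), $d_m=O(\beta^m)$ on this disc. Cauchy's estimates bound its $i$-th Taylor coefficient by $C\beta^m\lambda^{-im}$ for $i<N$. They bound its remainder after degree $N-1$ by
$$C\beta^m\lambda^{-Nm}|t|^N=C\lambda^m|t|^N.$$

Let $\pi_\delta$ be the sum, over all $m$, of the Taylor polynomials of $d_m$ of degree less than $N$. The sum converges uniformly in $\delta$, so its coefficients are continuous at $\delta=0$. Also $\pi_\delta(0)=\lim_m\psi_m(0)=0$. For $|t|\le c_1\lambda^m$,
$$|\psi_m(t)-\pi_\delta(t)|\le C\sum_{l\le m}\lambda^l|t|^N+C\sum_{l>m}\sum_{i<N}\beta^l\lambda^{-i(l-m)}=O(\lambda^{Nm}).$$

Take $t=\lambda^n$ and $m\le n-L$, for a large constant $L$. Replacing $\chi_\delta(t)$ by $s_n(\delta)$ costs $O(\mu^m\lambda^{Nn})$. We obtain, uniformly in $\delta$,
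$$F^{m+1}(s_n(\delta))=\Theta\big(\lambda^{n-m}\,\pi_\delta(t)/t\big)+O(\lambda^{(N-1)m}). \tag{9}$$
Here $\pi_\delta(t)/t$ is a polynomial. Set $m=n-L$, apply $F^{L-1}$, and expand in $t$. This proves item 1.

For item 2, the main term of (9) converges uniformly as $\delta\to0$, and the error is uniformly small for large $m$. Any bounded number of initial steps, and the last $L$ steps, are covered by the uniform convergence of $s_n(\delta)$ and of $F$ on bounded real sets. □

### 4.4 The recognizer

**Theorem 16.** *For every $k\ge2$, there is an SRN with two hidden units, real weights and a symmetric recurrent matrix that recognizes $L_k$ with a margin. No SRN with one hidden unit recognizes $L_k$.*

*Proof.* Apply Lemma 14 with $N=k$, and then Lemma 15 for $j=2,\dots,k$ in turn. For $j=2$, the simple root is given by item 1 of Lemma 12. For $j\ge3$, that item gives $\chi_0(0)=(z_j,1)$, and $\Gamma_{z,\mu}(z_j)-z$ vanishes at $z_j$ with derivative $-\mu$. We obtain maps $F_1,\dots,F_k$ for each small $\delta>0$. As $\delta\to0$, the states of all legal strings converge uniformly to those of the limit network.

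We first show that illegal strings are trapped. Let $p_m=F_2^m(p)$. Since $p_m=\lim_n s(a_1^na_2^m)$, we have $p_0\to(z_1,-1)$ and $p_m\to(z_2,1)$, uniformly in $m\ge1$, as $\delta\to0$. Inside the square, define
$$T_-=\{v\le-R\},\qquad T_+=\{s\mid s\succeq p_m\text{ for some }m\ge0\}.$$
For small $\delta$, we have $T_+\subseteq\{v>0\}$.

Both sets are invariant under every $F_j$. By item 2 of Lemma 12, the first coordinate of $F_j(-R,r)$ is less than $-R$ for $|r|\le1$ and small $\delta$. Monotonicity then gives the invariance of $T_-$. For $T_+$, we have $F_1(p_0)=p_0$ and $F_2(p_m)=p_{m+1}$. In all remaining cases, the strict inequalities of item 2 give $F_j(p_m)\succeq p_0$. Monotonicity again gives invariance.

By item 3 and uniform convergence, the first illegal character sends the state into $T_-\cup T_+$. So every illegal string has its state there.

We now define the output. Let $A_j,B_j$ have their values for the chosen $\delta$, and put
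$$\kappa_+=\frac{e^{-v_*}}{2A_k},\qquad \kappa_-=\frac{e^{v_*}}{2B_k},\qquad \kappa=\min(\kappa_+,\kappa_-),$$
$$h(x,y)=\frac{C_1+C_2}{2}-\frac{\kappa_+y+\kappa_-(1-x)}{\delta}.$$

After the character $a_1$, we have $U^+U^-\le g^2A_1B_1$. For small $\delta$, one of $y=1-\delta U^-$ and $1-x=1-\delta U^+$ is therefore at least $\frac12$. Hence $h\le-1$ for small $\delta$. The same holds at the initial state.

For $j\ge2$, put $Z_j=\gamma_j(r)(\kappa_+A_je^v+\kappa_-B_je^{-v})$. Then $Z_k=Z$, and
$$\frac{Z_j}{1+\delta Z_j/\kappa}\ \le\ \frac{C_1+C_2}{2}-h(F_j(v,r))\ \le\ Z_j. \tag{10}$$
The left side increases with $Z_j$. Item 4 of Lemma 12 gives the following bounds as $\delta\to0$, uniformly over all strings $w$:

- If $2\le j<k$, then $Z_j(s(w))\ge\sqrt{A_jB_j/(A_kB_k)}\ge C_2-o(1)$.
- If $wa_k\in L_k$, then $Z_k(s(w))\le C_1+o(1)$.
- If $wa_k\notin L_k$, then $Z_k(s(w))\ge C_2-o(1)$, because either $w$ is legal or $s(w)\in T_-\cup T_+$.

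By (10), for a sufficiently small $\delta>0$, the network recognizes $L_k$ with margin $\min(1,(C_2-C_1)/4)$.

Finally, suppose there is one hidden unit, and let $f$ be the map for $a_k$. It is monotone, so $f^2$ is nondecreasing. For $s=s(a_1^2\cdots a_{k-1}^2)$, the point $f^2(s)$ therefore lies between $s$ and $f^4(s)$. An affine output cannot accept $f^2(s)$ and reject the other two. □

### 4.5 Discussion on the recognizers

For $k=2$, Lemma 14 and formula (9) show that $P$ is a sink and $Q$ is a saddle. The network thus satisfies Postulate 3 and the conditions of Theorem 11, with the resonance $\mu\lambda=1$.

Sakurai and Shinozawa regarded their condition as an obstacle to recognizing more complicated languages. For the languages $L_k$, it is no obstacle to existence: each new character needs two exact relations and brings two new biases. The construction does not remove their concern about learning. Its weights are large, its biases are defined implicitly, and we make no claim that they are rational or that training finds them.

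## 5. Conclusion

Under the postulate that the visited limit sets consist of finitely many hyperbolic fixed points, counting with a margin is characterized, for any number of hidden units, by a stable manifold condition, an exact resonance condition and a sign condition on the output. A characterization without this postulate is not obtained here.

With real weights and exact arithmetic, the least number of sigmoidal hidden units that recognize $\{a_1^n\cdots a_k^n\mid n>0\}$ is two, for every $k\ge2$.

## 6. References

- Bodén, M. & Wiles, J. (2000). Context-free and context-sensitive dynamics in recurrent neural networks, *Connection Science*, Vol. 12, pp. 197-210
- Cabré, X.; Fontich, E. & de la Llave, R. (2003). The parameterization method for invariant manifolds I, *Indiana University Mathematics Journal*, Vol. 52, pp. 283-328
- Chalup, S. K. & Blair, A. D. (2003). Incremental training of first order recurrent neural networks to predict a context-sensitive language, *Neural Networks*, Vol. 16, pp. 955-972
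- El-Naggar, N.; Madhyastha, P. & Weyde, T. (2023). Theoretical conditions and empirical failure of bracket counting on long sequences with linear recurrent networks, *Proceedings of the EACL Student Research Workshop*, pp. 143-148
- Elman, J. L. (1990). Finding structure in time, *Cognitive Science*, Vol. 14, pp. 179-211
- Iwata, A.; Shinozawa, Y. & Sakurai, A. (2007). A characterization of simple recurrent neural networks as a language recognizer, *Proceedings of the 14th International Conference on Neural Information Processing*, Kitakyushu
- Kilian, J. & Siegelmann, H. T. (1996). The dynamic universality of sigmoidal neural networks, *Information and Computation*, Vol. 128, pp. 48-56
- Korsky, S. A. & Berwick, R. C. (2019). On the computational power of RNNs, arXiv:1906.06349
- Lan, N.; Geyer, M.; Chemla, E. & Katzir, R. (2022). Minimum description length recurrent neural networks, *Transactions of the Association for Computational Linguistics*, Vol. 10, pp. 785-799
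- Maass, W. & Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations, *Neural Computation*, Vol. 10, pp. 1071-1095
- Merrill, W. (2019). Sequential neural networks as automata, arXiv:1906.01615
- Milnor, J. (2006). *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press
- Rodriguez, P. (2001). Simple recurrent networks learn context-free and context-sensitive languages by counting, *Neural Computation*, Vol. 13, pp. 2093-2118
- Rodriguez, P.; Wiles, J. & Elman, J. L. (1999). A recurrent neural network that learns to count, *Connection Science*, Vol. 11, pp. 5-40
- Ruelle, D. (1976). Zeta-functions for expanding maps and Anosov flows, *Inventiones Mathematicae*, Vol. 34, pp. 231-242
- Ruelle, D. (1989). *Elements of Differentiable Dynamics and Bifurcation Theory*, Academic Press
- Sakurai, A. & Shinozawa, Y. (2008). Linguistic productivity and recurrent neural networks, In: *Recurrent Neural Networks*, Hu, X. & Balasubramaniam, P. (Eds.), InTech, ISBN 978-953-7619-08-4
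- Seki, H.; Matsumura, T.; Fujii, M. & Kasami, T. (1991). On multiple context-free grammars, *Theoretical Computer Science*, Vol. 88, pp. 191-229
- Siegelmann, H. T. & Sontag, E. D. (1995). On the computational power of neural nets, *Journal of Computer and System Sciences*, Vol. 50, pp. 132-150
- Šíma, J. (2020). Analog neuron hierarchy, *Neural Networks*, Vol. 128, pp. 199-215
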